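# Exact Short-Range Knitting of Matérn-Type Local Covariances: A Sharp Threshold at Smoothness Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonstationary spatial models are often specified one window at a time and then knitted into a single valid covariance, a step that usually distorts the local covariances. We determine when the distortion can be avoided at short distances. We consider all kernels that, on every window of a fixed diameter, lie between two fixed positive multiples of the Matérn covariance with smoothness $\nu$, in the positive semidefinite order. If $\nu\le2$, every such kernel, on every subset of $\mathbb R^p$, agrees exactly with a globally valid covariance at all distances up to some $r>0$. The covariance is explicit. The distance $r$ is smaller than the window, but it does not depend on the domain or on the number of sites. If $\nu>2$ and $p\ge2$, some such kernels admit no positive $r$. For $1<\nu\le2$, $p\ge2$, and variances bounded below, we find the worst-case order of $r$ (of $\log r$ when $\nu=2$) in terms of the ratio of the two multiples.

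As a consequence, for $\nu\le2$ and smooth kernel matrices on a compact domain, the determinant factor in the nonstationary Matérn covariance of Paciorek and Schervish can be removed at short distances. For the same $\nu$, the Matérn function of geodesic distance is the short-range part of a valid covariance on every closed Riemannian manifold. For vector-valued fields, the threshold for exact knitting is $\nu=1$.

**Keywords:** nonstationary covariance; positive definite completion; moving window; Matérn class; tapering

## 1 Introduction

The dependence in a nonstationary field is most easily described, and estimated, one small region at a time (Haas 1995; Anderes and Stein 2011). Likelihood inference and simulation, however, need one covariance function that is valid, meaning positive semidefinite, on the whole domain. Paciorek and Schervish (2006), building on Higdon, Swall, and Kern (1999), gave a now standard way to knit local descriptions together. For positive definite matrices $\Sigma(x)$ and a Matérn correlation $R_\nu$, they proved the validity of

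$$
|\Sigma(x)|^{\frac14}|\Sigma(y)|^{\frac14}\left|\frac{\Sigma(x)+\Sigma(y)}2\right|^{-\frac12}R_\nu\big(\sqrt{Q(x,y)}\big),\tag{1}
$$

where $Q(x,y)=(x-y)^T\{(\Sigma(x)+\Sigma(y))/2\}^{-1}(x-y)$.

Validity comes at the price of changing the local structure. For smooth $\Sigma$, the determinant factor at lag $h$ is $1-\frac1{16}\mathrm{tr}\{(\Sigma^{-1}\partial_h\Sigma)^2\}+O(|h|^3)$. When $\nu>1$, this change has the same order as the intended variogram, so variation in $\Sigma$ is itself a source of decorrelation (Gibbs 1997). Paciorek and Schervish met an abrupt form of the effect at the border between their two regions of Colorado. Weighted sums of stationary fields (Fuentes 2001; Nott and Dunsmuir 2002) and stochastic differential equations with varying coefficients (Lindgren, Rue, and Lindström 2011) also match prescribed local covariances only approximately. We ask whether such distortion is necessary. If a kernel is valid on every small window, is it, at short distances, the covariance of a field on the whole domain?

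On the line the answer is yes (Krein 1940; Dym and Gohberg 1981). Grone, Johnson, Sá, and Wolkowicz (1984) showed that local validity guarantees a completion of a matrix exactly when its specified entries form a chordal graph. Waghmare and Panaretos (2022, 2023) develop the corresponding theory for kernels whose windows overlap in a chain or a tree. Spatial windows overlap in cycles, and in the plane extension can fail even under stationarity (Rudin 1963), although it holds under isotropy (Rudin 1970). Stein (2002) and Gneiting, Ševčíková, Percival, Schlather, and Jiang (2006) preserve particular stationary covariances or variograms at short range while changing them at long range. We know of no earlier result guaranteeing exact short-range extension for a nonparametric class of nonstationary kernels on arbitrary spatial domains.

Here we prove such a result for local structures of Matérn type, and show that in two or more dimensions it holds precisely when the Matérn field is not twice mean square differentiable (Section 2). We apply it to moving-window estimates, to the covariance (1), and to geodesic distance, and we find the different threshold for multivariate fields (Section 3). We close with remedies for smoother fields and some open questions (Section 4). Proofs are in the appendices.

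## 2 Exact knitting of local covariance structures

### 2.1 Review of local validity and tapering

Let $M(x,y)=R_\nu(|x-y|)$, where $R_\nu(\tau)=2^{1-\nu}\Gamma(\nu)^{-1}\tau^\nu\mathcal K_\nu(\tau)$. Its spectral density is $m(\xi)\propto(1+|\xi|^2)^{-s}$, with $s=\nu+p/2$. We write $A\preceq A'$ on $S$ when $A'-A$ is positive semidefinite on $S$. Products, quotients, and exponentials of kernels are pointwise, and $B(z,t)$ is a closed ball. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $p$ and $\nu$.

Let $X\subset\mathbb R^p$ be any set. A *window* is a subset of $X$ of diameter at most one. We consider symmetric kernels $K(x,y)$, defined for $x,y\in X$ with $|x-y|\le1$, such that for some $a\in(0,1]$,

$$
aM\preceq K\preceq M\quad\text{on every window.}\tag{2}
$$

Thus each linear combination of nearby values has a variance comparable to its variance under $M$. No parametric form or approximate stationarity is assumed. Matérn covariances with the same $\nu$ bound each other up to constants, so other window sizes, ranges, and upper constants reduce to (2) by rescaling and changing $a$. For $0<r\le1$, a covariance $\widetilde K$ on $X$ *knits $K$ to distance $r$* if $\widetilde K(x,y)=K(x,y)$ whenever $|x-y|\le r$.

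The size of the Matérn variogram at lag $t\le1$ is measured by

$$
\omega(t)=\int\min(1,t^2|\xi|^2)\,m(\xi)\,d\xi\asymp
\begin{cases}t^{2\nu},&\nu<1,\\ t^2\log(2/t),&\nu=1,\\ t^2,&\nu>1.\end{cases}\tag{3}
$$

Fix smooth radial functions $\varphi$ and $\psi$. Take $0\le\varphi\le1$, equal to one on $B(0,2)$ and supported in $B(0,3)$. Take $\psi\ge0$, supported in $B(0,1)$ with integral one. Define

$$
\chi_t(x,y)=\int\varphi(x/t-z)\psi(y/t-z)\,dz,\qquad
T(x,y)=\frac{\int\psi(2x-z)\psi(2y-z)\,dz}{\int\psi^2}.\tag{4}
$$

The cutoff $\chi_t$ is symmetric, equals one for $|x-y|\le t$, and vanishes for $|x-y|\ge4t$. The taper $T$ vanishes for $|x-y|\ge1$. Products with either are extended by zero.

If $K$ is valid on every window, then $TK$ is valid on $X$, because (4) expresses it as an integral of valid kernels supported on windows. This is covariance tapering (Furrer, Genton, and Nychka 2006). Like (1), it makes an error of order $|x-y|^2$. The product $\chi_tK$ makes no short-range error, but it need not be valid.

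### 2.2 From local to global validity via exponentiation

We set aside a reserve $(a/2)M$, which will absorb small corrections, and work with $L=K-(a/2)M$. For a small $t$, let $Z=\{z_j\}$ be a maximal subset of $X$ with mutual distances at least $t$. Put $\varphi_j(x)=\varphi((x-z_j)/t)$ and $\theta_j=\varphi_j\prod_{i<j}(1-\varphi_i)$, so that $\sum_j\theta_j=1$ on $X$. Define

$$
u(x)=\sum_j\theta_j(x)\frac{L(x,z_j)}{\sqrt{L(z_j,z_j)}},\qquad U(x,y)=u(x)u(y),\qquad w=\frac LU-1.\tag{5}
$$

The function $u$ approximates the local standard deviation, and $-w$ approximates the standardized semivariogram.

Let $\epsilon$ be a small multiple of $a$, and put $T_\epsilon(x,y)=T(\sqrt\epsilon x,\sqrt\epsilon y)$ and $W=(1-\epsilon)T_\epsilon+\epsilon T$. The main term of the construction is

$$
A=U\big\{(1-\epsilon)T_\epsilon+\epsilon\,T\exp(w/\epsilon)\big\}.\tag{6}
$$

By the Schur product theorem, $\exp(w/\epsilon)=e^{-1/\epsilon}\exp\{L/(\epsilon U)\}$ is valid on every window. Hence $A$ is valid on $X$.

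In (6), most of the variance belongs to a slowly varying field. A fraction $\epsilon$ belongs to a field that decorrelates $1/\epsilon$ times too fast, and only this fraction needs the short taper. The exponentiation goes back to Schoenberg (1938). Trading amplitude for frequency is the device behind Nash's (1954, 1956) isometric embeddings. Adding two corrections gives

$$
\widetilde K_t=\frac a2M+A+\chi_{1/6}(1-W)L-\chi_t(A-WL).\tag{7}
$$

For $t\le1/6$, this equals $K$ whenever $|x-y|\le t$. The first correction has size $\epsilon$. The second has size of order $\omega(t)^2$, and the reserve can absorb an error of order $t^{2\nu}$ at lag $t$. By (3), $\omega(t)^2=o(t^{2\nu})$ exactly when $\nu<2$. At $\nu=2$ we average (7) over many scales.

**Theorem 1**—*Let $0<\nu\le2$, let $X\subset\mathbb R^p$ be any set, and let $K$ satisfy (2). Let $v\in[a,1]$ be a lower bound for $K(x,x)$; the choice $v=a$ is always allowed. Then a covariance $\widetilde K$ on $X$ knits $K$ to the distance*

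$$
r=\begin{cases}
c\,(a^2v)^{1/(2\nu)},&\nu<1,\\
c\,(a^2v)^{1/2}/\log\{2/(a^2v)\},&\nu=1,\\
c\,(a^2v)^{1/(4-2\nu)},&1<\nu<2,\\
\exp\{-C/(a^2v)\},&\nu=2.
\end{cases}\tag{8}
$$

*It is a kernel of the form (7) if $\nu<2$, and a finite average of such kernels if $\nu=2$. Moreover, $(a/4)M\preceq\widetilde K\preceq bM$ on all of $X$, with $b$ depending only on $p,\nu,a,v$.*

The knitted covariance is therefore strictly positive definite and is itself of Matérn type. Any kriging calculation whose sites have diameter at most $r$ gives the same weights and variance under $\widetilde K$ as under $K$. For finite $X$, the theorem is a matrix completion result for geometric graphs, uniform in the number and arrangement of the sites.

### 2.3 The limits of exact knitting

Neither the restriction on $\nu$ nor, for $1<\nu\le2$, the dependence on $a$ can be improved by another construction.

**Theorem 2**—*Let $p\ge2$ and $\nu>1$. There is $c_0>0$ such that, for every sufficiently small $a$, some $K$ satisfies (2) on $X=\mathbb R^p$, has $K(x,x)\ge c_0$, and has the following property.*

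1. *If $\nu>2$, no covariance knits $K$ to any positive distance.*
2. *If $1<\nu<2$, knitting $K$ to distance $r$ requires $r\le Ca^{1/(2-\nu)}$.*
3. *If $\nu=2$, it requires $r\le\exp(-c/a^2)$.*

Taking $v=c_0$ in (8) gives matching bounds. As $a\to0$, the largest distance that can be guaranteed satisfies $r\asymp a^{1/(2-\nu)}$ for $1<\nu<2$, and $\log(1/r)\asymp a^{-2}$ for $\nu=2$.

The example is nearly constant along a tightly wound spiral and varies steadily across it. Following the spiral once around forces the field almost to repeat itself after a short radial step. Its radial derivative must then change substantially within that step, which is impossible if the variance of the second derivative is bounded.

## 3 Applications of the construction

### 3.1 Moving-window estimates

Estimates from overlapping windows will not agree exactly. They can still be knitted with an error proportional to their disagreement.

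**Corollary 1**—*Let $\nu\le2$, and let $Z$ be a maximal subset of $X$ with mutual distances at least one. For each $z\in Z$, let $aM\preceq K_z\preceq M$ on $X\cap B(z,4)$. Suppose that $-\delta M\preceq K_z-K_{z'}\preceq\delta M$ on all overlaps, where $\delta\le ca$. Then there are $r=r(p,\nu,a)>0$ and a covariance $\widetilde K$ on $X$ such that*

$$
-C\delta M\preceq\widetilde K-K_z\preceq C\delta M
$$

*on every subset of $X\cap B(z,4)$ of diameter at most $r$, for every $z\in Z$.*

### 3.2 Nonstationary Matérn covariances without the determinant factor

If the ellipses defined by $\Sigma(x)$ are to be the local correlation contours, two natural targets are $R_\nu(\sqrt Q)$ and $R_\nu(d_\Sigma)$. Here $d_\Sigma$ is geodesic distance for the Riemannian metric $\Sigma^{-1}$. For $\nu\le2$, both can be attained at short distances, however quickly the smooth function $\Sigma$ varies.

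**Theorem 3**—*Let $\nu\le2$, let $\Sigma$ be an infinitely differentiable field of positive definite matrices on $\mathbb R^p$, and let $X$ be compact. For either $D=\sqrt Q$ or $D=d_\Sigma$, some strictly positive definite covariance on $X$ equals $R_\nu(D(x,y))$ for all sufficiently close $x,y$. The same holds for geodesic distance on every smooth compact Riemannian manifold without boundary.*

*If $\nu>2$ and $p\ge2$, then for each choice of $D$ there is a smooth $\Sigma$ for which no covariance on $B(0,2)$ has this property.*

Here the distance of agreement depends on $\Sigma$ and $X$, or on the manifold. For comparison, the Matérn function of great circle distance is valid on a whole sphere only when $\nu\le1/2$ (Gneiting 2013). Theorem 3 shows that, for every range and every $\nu\le2$, the failure can be repaired without touching the short distances.

### 3.3 Multivariate fields

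For a field with $q$ components, $K(x,y)=K(y,x)^T$ is a $q\times q$ matrix, and (2) becomes $aMI\preceq K\preceq MI$ on every window.

**Theorem 4**—*Let $q\ge2$. If $\nu\le1$, every such $K$, on every $X\subset\mathbb R^p$, can be knitted to a distance $r(p,q,\nu,a)>0$. If $\nu>1$, $p\ge2$, and $a$ is sufficiently small, some such $K$ on $\mathbb R^p$ cannot be knitted to any positive distance.*

The positive part uses only a corrected taper. The range $1<\nu\le2$, which we reached through the nonlinear term (6), is special to scalar fields.

## 4 Discussion

For scalar structures of Matérn type with $\nu\le2$, global validity imposes no short-range constraint beyond local validity. For $\nu>2$ in two or more dimensions, it does. We have not evaluated the constants in (8), and $r$ may be small. The longer-range part of (7) was chosen to secure validity, and we make no claim about its fit to data.

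### 4.1 Smoother fields

Two remedies remain when $\nu>2$. First, suppose that $0\preceq K\preceq M$ on windows. Adding any positive multiple of the Matérn covariance with $\nu=2$ gives a kernel to which Theorem 1 applies, after division by a constant.

Second, one can enlarge the windows. Suppose that (2) holds on all sets of diameter $\epsilon^{-1/2}$, with $\epsilon=ca$. Then $(a/2)M+T_\epsilon L+\chi_1(1-T_\epsilon)L$ knits $K$ to distance one, for any $\nu$. Indeed, $T_\epsilon L$ is valid, and Lemma 1 below, with $t=1$, bounds the last term below by $-C\epsilon M$.

### 4.2 Extensions

If $X=\mathbb R^p$ and $K$ is stationary, the covariance in Theorem 1 can be taken stationary. The averages of translates of $\widetilde K$ over growing cubes are bounded and equicontinuous, since $\widetilde K\preceq bM$. Any subsequential limit is stationary and knits $K$. For these kernels, Krein's theorem thus holds in every dimension after the window is shrunk.

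We leave open the optimal order of $r$ for $\nu\le1$, its optimal dependence on $v$, and the case of spatially varying $\nu$.

## 5 Appendix 1: Kernel estimates

This appendix holds for all $\nu>0$. Let $G$ be the Matérn correlation with smoothness $\nu+1$, and let $g$ be its spectral density. For $0<t\le1$, put $M_t(x,y)=M(x/t,y/t)$, define $G_t$ likewise, and set

$$
N_t=G_t+\frac{t^{2\nu}}{\omega(t)}M_t.
$$

By (3), $t^2+t^{2\nu}\le C\omega(t)\le C$. For each fixed $t$, the kernels $N_t$ and $M$ bound each other up to constants. Comparing spectral densities gives

$$
G_t\preceq CM_t,\qquad t^{2\nu}M_t\preceq M,\qquad \sum_{j\ge0}2^{-2\nu j}G_{2^{-j}}\preceq CM.\tag{9}
$$

For the last bound, the density of $t^{2\nu}G_t$ is at most $C\min\{t^{2s},\,t^{-2}(1+|\xi|^2)^{-s-1}\}$. We sum the geometric series on either side of $t=(1+|\xi|^2)^{-1/2}$.

For finitely supported real weights $\alpha,\beta$ on a set $S$, write $E(\alpha,\beta)=\sum_{x,y}\alpha(x)\beta(y)E(x,y)$ and $E[\alpha]=E(\alpha,\alpha)$. For a kernel $E$ and a function $f$, let $\|E\|_{t,S}$ and $|f|_{t,S}$ be the least constants such that

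$$
|E(\alpha,\beta)|\le\|E\|_{t,S}\,N_t[\alpha]^{1/2}N_t[\beta]^{1/2},\qquad
\Big|\sum_x\alpha(x)f(x)\Big|\le|f|_{t,S}\,N_t[\alpha]^{1/2}.
$$

Both norms dominate the supremum norm up to a constant, and $\|f\otimes f'\|_{t,S}=|f|_{t,S}|f'|_{t,S}$. For symmetric $E$, the bound $\|E\|_{t,S}\le\delta$ is equivalent to $-\delta N_t\preceq E\preceq\delta N_t$ on $S$.

**Lemma 1**—*The following hold uniformly in $0<t\le1$ and in the sets $S$ and $X$.*

*(i) $N_t^2\preceq CN_t$. Moreover, $\|EE'\|_{t,S}\le C\|E\|_{t,S}\|E'\|_{t,S}$, and likewise for functions.*

*(ii) Let $S\subset B(z,10t)$. If the derivatives of $f$ of each order $0\le k\le n_0(p,\nu)$ are bounded by $\delta t^{-k}$ on $B(z,11t)$, then $|f|_{t,S}\le C\delta$. The same holds for kernels on the product of these balls. If $f$ is supported in $B(z,10t)$, the restriction on $S$ is unnecessary.*

*(iii) If $\|E\|_{t,X\cap B}\le\delta$ for every ball $B$ of radius $3t$, then $\|\chi_tE\|_{t,X}\le C\delta$.*

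*(iv) The increment covariance $M^z(x,y)=M(x,y)-M(x,z)-M(z,y)+1$ satisfies $M^z\preceq C\omega(t)N_t$ on $B(z,10t)$.*

Proof: (i) The spectral density $n$ of $N_t$ is radially decreasing, with $\int n\le C$ and $n(\xi/2)\le Cn(\xi)$. In the convolution $n*n(\xi)$, one of the two arguments has length at least $|\xi|/2$. Hence $n*n(\xi)\le2n(\xi/2)\int n\le Cn(\xi)$, which is the first claim.

Write $N_t(x,y)=\langle\Phi(x),\Phi(y)\rangle$ in a Hilbert space. Then $E(x,y)=\langle\Phi(x),P\Phi(y)\rangle$ on $S$, for an operator $P$ of norm $\|E\|_{t,S}$. Taking tensor products gives

$$
|(EE')(\alpha,\beta)|\le\|E\|_{t,S}\|E'\|_{t,S}\,(N_t^2)[\alpha]^{1/2}(N_t^2)[\beta]^{1/2},
$$

and the first claim finishes the proof. Functions are treated in the same way.

(ii) Since $N_t\succeq G_t$, we may rescale to $t=1$ and use $G$ in place of $N_1$. Multiply by a smooth cutoff that equals one on the smaller ball and is supported inside the larger. By Fourier inversion and Cauchy–Schwarz, the squared norms are at most constant multiples of $\int|\hat f|^2/g$ and $\iint|\hat E|^2/(g\otimes g)$. These are at most $C\delta^2$ for $n_0$ large enough, because $1/g$ grows polynomially.

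(iii) Put $\varphi_z(x)=\varphi(x/t-z)$, and define $\psi_z$ likewise. Both are supported in $B(tz,3t)$. By (4) and Cauchy–Schwarz,

$$
|(\chi_tE)(\alpha,\beta)|=\Big|\int E(\varphi_z\alpha,\psi_z\beta)\,dz\Big|
\le\delta\Big(\int N_t[\varphi_z\alpha]\,dz\Big)^{1/2}\Big(\int N_t[\psi_z\beta]\,dz\Big)^{1/2}.
$$

Since $|\hat\varphi|^2\le Cg$, we have $\int\varphi_z\otimes\varphi_z\,dz\preceq CG_t$. The Schur product theorem and (i) bound the first integral by $CN_t[\alpha]$. The second is bounded in the same way.

(iv) We have

$$
M^z[\alpha]=\int\Big|\sum_x\alpha(x)\big(e^{i\xi\cdot(x-z)}-1\big)\Big|^2m(\xi)\,d\xi.
$$

For $|\xi|\le1/t$, part (ii), applied to real and imaginary parts, bounds the squared sum by $Ct^2|\xi|^2N_t[\alpha]$. For $|\xi|>1/t$, bound it by $2|\sum\alpha(x)e^{i\xi\cdot x}|^2+2(\sum\alpha(x))^2$. In that region $m(\xi)\le Ct^{2\nu+p}m(t\xi)$, so the first term contributes at most $Ct^{2\nu}M_t[\alpha]\le C\omega(t)N_t[\alpha]$. The second term is at most $CN_t[\alpha]$ by (ii). Integrating and using (3) proves the claim. Q.E.D.

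## 6 Appendix 2: Proof of Theorem 1

Write $\omega=\omega(t)$. Assume that $t\le1/20$ and $\omega\le cav$, with $c$ sufficiently small. On every window $0\preceq L\preceq M$, and $L(x,x)\ge v/2$.

**Step 1: The function $u$.** Fix $z\in Z$, and put $k=L(z,z)$ and $S=X\cap B(z,7t)$. We show that $u>0$ on $S$ and that

$$
\|U\|_{t,S}\le Ck,\qquad\|w\|_{t,S}\le C\omega/k.\tag{10}
$$

The set $S^+=X\cap B(z,10t)$ is a window, so $L(x,y)=\langle\Phi(x),\Phi(y)\rangle$ on $S^+$ for some map $\Phi$ into a Hilbert space. Put $\Psi=\Phi-\Phi(z)$. Applying $L\preceq M$ to increments and using Lemma 1(iv) gives

$$
\langle\Psi(x),\Psi(y)\rangle\preceq M^z\preceq C\omega N_t\quad\text{on }S^+.\tag{11}
$$

In particular, $\|\Psi(x)\|\le C\sqrt\omega$ on $S^+$, and $|\langle e',\Psi\rangle|_{t,S}\le C\sqrt\omega\,\|e'\|$ for every vector $e'$.

Only a bounded number of the $\theta_j$ are nonzero on $S$, and their centers lie in $S^+$. By bounded overlap and Lemma 1(ii), $|\theta_j|_{t,S}\le C$. For these $j$, put $e_j=\Phi(z_j)/\|\Phi(z_j)\|$, and put $e=\Phi(z)/\sqrt k$. Then

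$$
\|e_j-e\|\le2\|\Psi(z_j)\|/\sqrt k\le C\sqrt{\omega/k}.
$$

Let $u_0=\langle e,\Phi\rangle=\sqrt k+\langle e,\Psi\rangle$. Since $e$ and $e_j$ are unit vectors, (5) gives, on $S$,

$$
u-u_0=\sum_j\theta_j\Big\{-\frac{\sqrt k}2\|e_j-e\|^2+\langle e_j-e,\Psi\rangle\Big\}.
$$

Hence $|u-u_0|_{t,S}\le C\omega/\sqrt k$ and $|u_0-\sqrt k|_{t,S}\le C\sqrt\omega$. As $\omega/k$ is small, it follows that $u>0$ on $S$ and

$$
|u-\sqrt k|_{t,S}\le C\sqrt\omega,\qquad\|U\|_{t,S}\le Ck,\qquad\|U-u_0\otimes u_0\|_{t,S}\le C\omega.
$$

The geometric series and Lemma 1(i) give $|1/u|_{t,S}\le C/\sqrt k$, so $\|1/U\|_{t,S}\le C/k$.

Finally, $L-u_0\otimes u_0$ is the Gram kernel of the projection of $\Phi$ orthogonal to $e$, which is also the projection of $\Psi$. By (11), its norm is at most $C\omega$. Thus $\|L-U\|_{t,S}\le C\omega$, and (10) follows from $w=(L-U)/U$. The sets $S$ cover $X$, so (5)–(7) are well defined and $A\succeq0$.

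**Step 2: The corrections.** As a function of the lag, $T$ is smooth and even, with value one at zero. On bounded sets of lags, $1-W$ and each of its derivatives are therefore $O(\epsilon)$. Parts (i)–(iii) of Lemma 1, at the fixed scale $1/6$, give

$$
-C\epsilon M\preceq\chi_{1/6}(1-W)L\preceq C\epsilon M\quad\text{on }X.
$$

Fix $\epsilon$ as a multiple of $a$ small enough that $\epsilon<1$ and $C\epsilon\le a/8$.

For the second correction, substitute $L=U(1+w)$ to obtain

$$
A-WL=U\big\{\epsilon T\,(e^{w/\epsilon}-1-w/\epsilon)+(T-W)w\big\}.
$$

Lemma 1(ii) gives $\|T\|_{t,S}\le C$ and $\|T-W\|_{t,S}\le Ct^2$. Decreasing the constant in $\omega\le cav$ if necessary, we have $\|w/\epsilon\|_{t,S}\le1$ by (10). The exponential series and Lemma 1(i) then give

$$
\|A-WL\|_{t,S}\le Ck\Big(\frac{\omega^2}{\epsilon k^2}+\frac{t^2\omega}k\Big)\le\frac{C\omega^2}{av}.
$$

Every ball of radius $3t$ that meets $X$ lies in $B(z,7t)$ for some $z\in Z$. Lemma 1(iii) therefore gives $\|\chi_t(A-WL)\|_{t,X}\le C\omega^2/(av)$. Since $A\succeq0$,

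$$
\widetilde K_t\succeq\frac{3a}8M-\frac C{av}\big(\omega^2G_t+\omega\,t^{2\nu}M_t\big)\quad\text{on }X.\tag{12}
$$

**Step 3: The choice of scale.** Suppose that $\nu<2$. By (9) and $t^{2\nu}\le C\omega$, the kernel in parentheses in (12) is at most $C\omega^2t^{-2\nu}M$. Thus $\widetilde K_t\succeq(a/4)M$ provided that $\omega^2t^{-2\nu}\le ca^2v$. For small $c$, this condition also implies our standing assumptions on $t$ and $\omega$. By (3), it holds for $t=r$ in (8).

Suppose that $\nu=2$, so that $\omega\asymp t^2$. Let $j_0$ be the least integer with $4^{-j_0}\le ca^2v$, and let $J=\lceil C_*/(a^2v)\rceil$. Set

$$
\widetilde K=\frac1J\sum_{j=j_0+1}^{j_0+J}\widetilde K_{2^{-j}}.
$$

Averaging (12) and using the last two bounds in (9), we obtain

$$
\widetilde K\succeq\Big\{\frac{3a}8-\frac C{av}\Big(\frac1J+4^{-j_0}\Big)\Big\}M\succeq\frac a4M
$$

when $c$ is small and $C_*$ is large. Every term of the average equals $K$ up to the distance $2^{-j_0-J}\ge\exp\{-C/(a^2v)\}$.

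**Step 4: The upper bound.** In this step, constants may also depend on $a$, $v$, and the finitely many scales $t$ in use. Step 2 bounds both corrections by multiples of $M$, so it remains to bound $A$.

Let $f$ be $u$ or $1/u$. Parts (i) and (ii) of Lemma 1 give $N_t[\theta_j\alpha]\le CN_t[\alpha]$. By Step 1, $|\theta_jf|_{t,X}\le C$. Summing over $j$ bounds the norm of $f$ on every subset of $X$ of diameter at most $\epsilon^{-1/2}$. Hence $U\preceq CM$ on those sets. By Lemma 1(i), also $Ue^{w/\epsilon}\preceq CM$ on windows.

The integral formula (4) turns these local inequalities into the global inequalities $T_\epsilon U\preceq CT_\epsilon M$ and $TUe^{w/\epsilon}\preceq CTM$. Both tapers have rapidly decreasing spectral densities, so $A\preceq CM^2\preceq CM$. Q.E.D.

Proof of Corollary 1: Use the partition $\theta_j$ with $t=1$. For $|x-y|\le1$, define

$$
K(x,y)=\sum_j\tfrac12\{\theta_j(x)+\theta_j(y)\}K_{z_j}(x,y).
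$$

Every window lies in some $B(z,4)$. If $\theta_j$ is nonzero somewhere on a window, then that window lies in $B(z_j,4)$. On any window contained in $B(z,4)$, we therefore have

$$
K-K_z=\sum_j\tfrac12\{\theta_j(x)+\theta_j(y)\}(K_{z_j}-K_z),
$$

with a bounded number of terms. Lemma 1 places this difference between $-C\delta M$ and $C\delta M$. For $\delta\le ca$, the kernel $K/2$ satisfies (2) with $a/4$ in place of $a$, and Theorem 1 applies. Q.E.D.

## 7 Appendix 3: Proof of Theorem 2

Let $(\varrho,\vartheta)$ be polar coordinates in the first two variables. Fix a smooth compactly supported function $\zeta$ that vanishes for $\varrho\le2$ and equals one on the annulus $3\le\varrho\le4$ in the first coordinate plane. For $0<h\le1$, put $\Theta=\varrho-h\vartheta/(2\pi)$, and for $|x-y|\le1$ define

$$
K(x,y)=c_0\big\{1+\zeta(x)\zeta(y)\cos(\Theta(x)-\Theta(y))\big\}+aM(x,y).
$$

The same local branch of $\vartheta$ is used at both points.

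Suppose that a window contains a point $x_0$ with $\zeta(x_0)\ne0$. Then $\Theta$ has a smooth branch on $B(x_0,1.1)$, with derivatives of each positive order bounded uniformly in $x_0$ and $h$. The kernel in braces is the sum of $f\otimes f$ over $f=1,\ \zeta\cos\Theta,\ \zeta\sin\Theta$. On all other windows it is constant. By Lemma 1(ii) with $t=1/10$, it lies between $0$ and $CM$ on every window. Thus (2) holds for a small fixed $c_0\le1$ and all $a\le1/2$.

Suppose that $\langle F(x),F(y)\rangle$ knits $K$ to distance $r$. The spiral $\varrho=3+h\vartheta/(2\pi)$, $0\le\vartheta\le2\pi$, has bounded length, and $\Theta$ is constant along it. Since $\nu>1$, nearby points along it satisfy

$$
\|F(x)-F(y)\|^2=2a\{1-M(x,y)\}\le Ca|x-y|^2.
$$

By the triangle inequality, the values of $F$ at its endpoints differ by at most $C_1\sqrt a$, with $C_1$ independent of $h$ and $r$. Put $c_1=\sqrt{c_0}/2$, and choose $h=2C_1\sqrt a/c_1$, which is at most one for small $a$.

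The endpoints are also joined by a radial segment of length $h$. Divide it into $J=\lceil2h/r\rceil$ steps of length $t=h/J\le r/2$, and let $F_0,\dots,F_J$ be the values of $F$ at the division points. We have just shown that $\|F_J-F_0\|\le c_1h/2$. The prescribed covariances give

$$
\|F_1-F_0\|\ge2\sqrt{c_0}\sin(t/2)\ge c_1t,\qquad
\|F_{j+2}-2F_{j+1}+F_j\|^2\le t^4\{1+a\Lambda(t)\},
$$

where $\Lambda(t)=\int\min(|\xi|^4,16t^{-4})\,m(\xi)\,d\xi$. The first bound rules out $J=1$. Hence $J\le4h/r$ and $t\ge r/4$. Now use the identity

$$
F_J-F_0=J(F_1-F_0)+\sum_{j=0}^{J-2}(J-1-j)(F_{j+2}-2F_{j+1}+F_j).\tag{13}
$$

It gives $c_1h/2\ge c_1h-\frac12h^2\{1+a\Lambda(t)\}^{1/2}$, so that $1+a\Lambda(t)\ge c_1^2/h^2$. Since $h^2$ is a constant multiple of $a$, we conclude that, for small $a$,

$$
\Lambda(r/4)\ge\Lambda(t)\ge c/a^2.
$$

If $\nu>2$, then $\Lambda$ is bounded, which is a contradiction for small $a$. If $1<\nu<2$, then $\Lambda(r/4)\le Cr^{2\nu-4}$. If $\nu=2$, then $\Lambda(r/4)\le C\log(2/r)$. These give the three claims. Q.E.D.

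## 8 Appendix 4: Proof of Theorem 3

We first verify local comparability by freezing coefficients, as in the usual proof of Gårding's inequality. Constants in this appendix may depend on the kernel.

**Lemma 2**—*Let $\nu\le2$, and let $H(x,y)=H(y,x)$ be a smooth function near $(z,z)$ whose values are symmetric positive definite matrices. Then*

$$
K(x,y)=R_\nu\big(\{(x-y)^TH(x,y)(x-y)\}^{1/2}\big)
$$

*satisfies $cM\preceq K\preceq CM$ on some ball about $z$.*

Proof: Take $z=0$. For a constant matrix $H$, the corresponding stationary kernel $M^H$ has spectral density $m_H(\xi)=|H|^{-1/2}m(H^{-1/2}\xi)$. All derivatives of $m_H/m$ with respect to $H$ are bounded in $\xi$, locally uniformly in $H$. Multiply $m_{H(x,y)}/m$ by a cutoff in $(x,y)$ and expand in a Fourier series. For $x,y$ near zero, this gives

$$
m_{H(x,y)}(\xi)=\sum_{k,l\in\mathbb Z^p}e^{ik\cdot x-il\cdot y}f_{kl}(\xi)\,m(\xi),
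$$

where $\sup|f_{kl}|$ decreases faster than any power of $|k|+|l|$. With $\hat\alpha(\xi)=\sum\alpha(x)e^{i\xi\cdot x}$, weights supported near zero satisfy

$$
K(\alpha,\beta)=\sum_{k,l}\int\hat\alpha(\xi+k)\,\overline{\hat\beta(\xi+l)}\,f_{kl}(\xi)m(\xi)\,d\xi.\tag{14}
$$

Give the Sobolev space $\mathcal H^{-s}$ the norm $\|\alpha\|^2=\int|\hat\alpha|^2m$. A frequency shift by $k$ has operator norm at most $C(1+|k|)^s$. Thus (14) defines a bounded bilinear form on $\mathcal H^{-s}$, which proves the upper bound.

If the lower bound fails, there are weights $\alpha_j$ supported in $B(0,1/j)$ with $\|\alpha_j\|=1$ and $K[\alpha_j]\le1/j$. Put $H_0=H(0,0)$, and let $E$ be the bounded form $K-M^{H_0}$. Since $M^{H_0}\succeq cM$, it suffices for a contradiction to show that $E[\alpha_j]\to0$ along a subsequence.

Pass to a weak limit $\alpha$. It is supported at zero, so $\hat\alpha$ is a polynomial. Square integrability against $m$ forces its degree to be less than $\nu\le2$. Hence $\alpha$ is the norm limit, as $\tau\to0$, of $\gamma\delta_0+(\delta_{\tau y}-\delta_0)/\tau$ for some $\gamma$ and $y$, with $y=0$ if $\nu\le1$. Here $\delta_x$ is a unit mass at $x$.

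The kernel $E$ vanishes on the diagonal. If $\nu>1$, then $R_\nu(\tau)=1-c_2\tau^2+o(\tau^2)$, which gives $E(0,\tau y)=o(\tau^2)$. In either case $E[\alpha]=0$.

Put $\beta_j=\alpha_j-\alpha$. This sequence tends weakly to zero, so $E(\alpha,\beta_j)$ and $E(\beta_j,\alpha)$ tend to zero. For the remaining term we use two standard facts (Folland 1995, chap. 6):

- A weakly null sequence in $\mathcal H^{-s}$ with a common compact support is norm null in $\mathcal H^{-s-1}$.
- The commutator of $(1-\Delta)^{-s/2}$ with multiplication by $f\in C_c^\infty$ is bounded from $\mathcal H^{-s-1}$ to $L^2$.

Since $\|\beta_j\|\le2$, they imply that $\limsup\|f\beta_j\|\le2\sup|f|$. The function $e^{ik\cdot x}-1$ agrees near zero with functions $f\in C_c^\infty$ of arbitrarily small supremum, and the supports of the $\beta_j$ shrink to zero. Therefore $\|(e^{ik\cdot x}-1)\beta_j\|\to0$ for each $k$. Because $\sum f_{kl}m=m_{H_0}$, dominated convergence over $k,l$ in (14) gives $E[\beta_j]\to0$. Hence $E[\alpha_j]\to0$. Q.E.D.

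Proof of Theorem 3: Let $\nu\le2$. The function $Q$ has the form required by Lemma 2. Squared geodesic distance is smooth near the diagonal, vanishes there with its gradient, and has Hessian $2\Sigma^{-1}$ in either variable there. Taylor's formula, followed by symmetrization in $x$ and $y$, puts it in the same form.

By compactness, $cM\preceq R_\nu(D)\preceq CM$ on all subsets of $X$ of sufficiently small diameter. After a dilation and division by a constant, (2) holds and Theorem 1 applies.

For a compact manifold with distance $d$, choose a smooth embedding in some $\mathbb R^p$. Let $\pi$ be the nearest-point projection from a tubular neighborhood. Apply the same argument to

$$
D(x,y)^2=d(\pi x,\pi y)^2+|(x-\pi x)-(y-\pi y)|^2.
$$

This function is smooth near the diagonal, has a positive definite Hessian in either variable there, and equals $d^2$ on the manifold.

Now let $\nu>2$, so that $R_\nu(\tau)=1-c_2\tau^2+c_4\tau^4+o(\tau^4)$ with $c_2,c_4>0$. For $D=\sqrt Q$, take $\Sigma(x)=\exp(-\lambda x_1^2)I$ and the points $-\tau,0,\tau$ on the first axis. Then

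$$
Q(0,\pm\tau)=\tau^2+\tfrac12\lambda\tau^4+o(\tau^4),\qquad Q(-\tau,\tau)=4\tau^2+4\lambda\tau^4+o(\tau^4).
$$

The weights $(1,-2,1)$ would have variance $(24c_4-4c_2\lambda)\tau^4+o(\tau^4)$. This is negative for small $\tau$ when $\lambda>6c_4/c_2$.

For $D=d_\Sigma$, take $\Sigma=(2\pi\varrho/\ell)^2I$ near the unit circle of the first coordinate plane. The metric there is a product with the circle as one factor, so the circle is a closed geodesic of length $\ell$. Suppose that $\langle F(x),F(y)\rangle=R_\nu(d_\Sigma(x,y))$ for close pairs. Apply (13) at equally spaced points around the circle, where $F_J=F_0$, and let $J\to\infty$. We obtain $\sqrt{2c_2}\,\ell\le\frac12\sqrt{24c_4}\,\ell^2$, which is false for small $\ell$. Q.E.D.

## 9 Appendix 5: Proof of Theorem 4

Constants may now depend on $q$. Let $\nu\le1$ and $t\le1/6$. Put $L=K-(a/2)MI$ and

$$
\widetilde K_t=\frac a2MI+TL+\chi_t(1-T)L.
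$$

This equals $K$ for $|x-y|\le t$, and $TL$ is valid by (4).

Let $S$ be the intersection of $X$ with a ball of radius $3t$, and take $z\in S$. Parts (ii) and (iv) of Lemma 1 give $M[\alpha]\le2M^z[\alpha]+2(\sum\alpha(x))^2\le CN_t[\alpha]$ on $S$. Since $0\preceq L\preceq MI$ there, each entry of $L$ has norm $\|\cdot\|_{t,S}$ at most $C$. Also, $\|1-T\|_{t,S}\le Ct^2$. Applying Lemma 1 entry by entry, and then (9), yields

$$
\widetilde K_t\succeq\Big\{\frac a2M-Ct^2G_t-\frac{Ct^2}{\omega(t)}M\Big\}I.
$$

By (3), $t^2/\omega(t)\to0$ as $t\to0$. If $\nu<1$, then $t^2G_t\preceq Ct^{2-2\nu}M$, so one small $t$ suffices. If $\nu=1$, average over sufficiently many small dyadic values of $t$ and use the last bound in (9).

Now let $\nu>1$ and $p\ge2$. It suffices to treat $q=2$, since independent components with covariance $M$ can be appended. Let $O_x$ be the planar rotation through the angle $\vartheta(x)/2$. With $\zeta$ and the local branches of $\vartheta$ as in Appendix 3, put

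$$
K(x,y)=c_0\,\zeta(x)\zeta(y)\,O_xO_y^T+aM(x,y)I.
$$

The argument of that appendix gives $aMI\preceq K\preceq MI$ on windows, for a small fixed $c_0$ and $a\le1/2$.

Suppose that a centered bivariate field $F$ has covariance $K$ at close pairs, and write $\|\cdot\|^2$ for mean squared Euclidean length. For close points on the circle $\varrho=3$ in the first coordinate plane,

$$
\|O_x^TF(x)-O_y^TF(y)\|^2=4a\Big\{1-M(x,y)\cos\frac{\vartheta(x)-\vartheta(y)}2\Big\}\le Ca|x-y|^2.
$$

After one circuit, $O_x$ changes sign. The triangle inequality then gives $2\|F(x)\|\le C\sqrt a$, whereas $\|F(x)\|^2\ge2c_0$. This is impossible for small $a$. Q.E.D.
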